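# Joint Sparsity Pattern Recovery under a Network-Wide Restricted Isometry Property: An Exponential Law for the Worst-Case Communication Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many bits a network of $Q$ sensors must exchange to recover the common support of $K$-sparse signals in $\mathbb R^N$. Each node has a private dictionary and noise-free measurements of its own signal. The nonzero coefficient vectors are independent and have densities. The analysis of decentralized subspace pursuit assumes the restricted isometry property (RIP) at every node. We assume it only on average over the nodes, with order $s\ge 2K\ge 8$ and constant $\delta\le 1/2$. Let $Q^*=s(1-\delta)/(2\delta)$. For $Q\le Q^*/2$ and at least a constant times $Q^2s\log N$ measurements per node, the worst-case communication complexity is
$$\min\{N,\ (1-Q/Q^*)^{-K/2}\}$$
up to factors polynomial in $Q$, $s$ and $\log N$. The lower bound holds for all randomized interactive protocols, even with standard Gaussian coefficients and a uniquely determined support. The upper bound is attained in two rounds, using exhaustive local search. For fixed $K,Q,s,\delta$ and a sufficiently large multiple of $\log N$ measurements per node, the complexity is $O(\log N)$ if $Q<Q^*$ and $\Omega(N)$ if $Q>Q^*+1$.

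## I. INTRODUCTION

A sparse vector is determined by a few linear measurements when the measurement matrix has the restricted isometry property (RIP) [2]. In a sensor network the measurements are spread over many nodes, and the cost of combining them matters as much as their number.

We use the model of Li, Wimalajeewa and Varshney [1]. Node $q$ holds a fixed real $M\times N$ dictionary $A_q$ and observes
$$y_q=A_qx_q,\qquad q=1,\dots,Q. \tag{1}$$
The signals have a common support $T$ of size $K$, and the coefficient vectors $x_q(T)$ are random and independent. The network must find $T$.

Centralized recovery in this model is studied in [3]–[5]. Decentralized algorithms that exchange indices instead of $N$-length vectors appear in [1], [6]–[9]. In particular, [1] analyzes decentralized and collaborative subspace pursuit (DCSP) under the hypothesis $\delta_{3K}\le0.206$ at every node, and reports an overhead of $O(K^2)$ indices per link. The guarantee for distributed orthogonal matching pursuit in [9] likewise imposes a coherence condition on every node. When all nodes see the same signal, distributed iterative hard thresholding [10] needs the RIP only for the stacked dictionary, but it transmits $N$-length vectors. A top-$K$ variant reduces this cost in experiments [11]. The communication lower bounds for sparse regression in [12] rely on measurement noise and do not cover (1).

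Without noise, a node whose dictionary has the RIP of order $2K$ can find $T$ alone, since $x_q$ is the only $K$-sparse solution of (1). Collaboration becomes essential when the dictionaries are good only collectively. We therefore ask how far the low overhead of [1] can be extended when the RIP holds only on average over the nodes.

We answer this question up to polynomial factors, for coefficients with densities and unrestricted local computation. The overhead grows exponentially with the number of nodes that share the RIP, until it reaches $N$, and we determine the exponent. For the parameters of [1] and $Q$ much smaller than $K$, the governing quantity doubles with about every eight additional nodes. For neighborhoods as large as those required in [1, Proposition 1], weakening the RIP from single nodes to neighborhoods forces every algorithm to send a number of bits linear in $N$. We know of no earlier lower bound, or upper bound sublinear in $N$, for independent signals under this hypothesis.

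Several ingredients are borrowed. The genericity argument of Proposition 1 is the one behind recovery from $K+1$ measurements [3]. Proposition 2 is an averaging argument of Johnson type [13]. Propositions 3 and 4 adapt the cap-counting and random-coding methods for spherical codes [14], with a criterion resembling average-radius list decoding [15]. Proposition 5 uses the information-complexity method that Bar-Yossef et al. [16] developed for set disjointness and $\ell_\infty$ distance (see also [17]).

Section II gives the formal problem and a two-round algorithm, which is analyzed in Section III. Section IV proves the lower bound. Section V compares the bounds, and Section VI concludes.

*Notations*: $A(S)$ is the submatrix of columns indexed by $S$, $A(i)$ is the $i$-th column, and $\operatorname{span}A(S)$ is the column space. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Logarithms written $\log$ have base 2. The constants $c_1,c_2,c_3$ are positive and absolute.

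## II. PROBLEM FORMULATION AND ALGORITHM DESCRIPTION

Throughout, $K\ge4$, $N\ge s\ge2K$, $Q\ge2$ and $0<\delta\le1/2$.

***Definition 1*** The dictionaries have the *network RIP* if, for all $s$-sparse $v$,
$$(1-\delta)\|v\|^2\le\frac1Q\sum_{q=1}^Q\|A_qv\|^2\le(1+\delta)\|v\|^2. \tag{2}$$

The RIP at every node implies (2). An *instance* consists of dictionaries satisfying (2), a set $T$ of size $K$, and independent vectors $x_q(T)$, each with a density on $\mathbb R^K$. Node $q$ knows only $A_q$, $y_q$ and the numerical parameters.

Condition (2) need not make $T$ identifiable. Define
$$F_q=\operatorname{span}A_q(T),\qquad \mathcal T=\{S:\ |S|=K,\ \operatorname{span}A_q(S)=F_q\text{ for all }q\}. \tag{3}$$
Without knowing the densities, even a fusion center with all the data cannot distinguish the members of $\mathcal T$. Indeed, for $S\in\mathcal T$, take the minimum-norm solution of $A_q(S)x=y_q$ and add an independent standard Gaussian vector in $\ker A_q(S)$. The result has a density and produces the same measurements. The task is therefore to output $\mathcal T$. In all our lower bounds, $\mathcal T=\{T\}$.

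***Definition 2*** In a *protocol*, the nodes broadcast bits, with the next speaker determined by the earlier bits and by shared randomness. Private randomness, local computation and the number of rounds are unrestricted. The *cost* is the maximum total number of bits sent. We write $C$ for the least cost of a protocol in which node 1 outputs $\mathcal T$ with probability at least $2/3$ on every instance.

Broadcast can simulate messages between neighbors, so lower bounds on $C$ apply to every topology. Conversely, relaying broadcasts along a spanning tree multiplies the cost by at most $Q-1$.

The bounds are stated in terms of
$$Q^*=\frac{s(1-\delta)}{2\delta},\qquad V(\psi)=\begin{cases}(1-\psi)^{-K/2},&\psi<1,\\ \infty,&\psi\ge1.\end{cases} \tag{4}$$
For a free parameter $\eta\in(0,1]$, put
$$\psi_+=\frac{Q}{Q^*}+\frac\eta s,\qquad \psi_-=\frac{Q-1}{Q^*}-\frac\eta s. \tag{5}$$

Algorithm 1 is called decentralized span matching (DSM). A node can find the subspace $F_q$ alone, but very many of its columns may lie in that subspace. It therefore nominates only those of large norm. In the second round, every node reports on all nominated columns.

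---

**Algorithm 1 DSM at node $q$**

Input: $K$, $\delta$, $y_q$, $A_q$.

Initialization:

1) Find a smallest set $S$ with $y_q\in\operatorname{span}A_q(S)$. Call this span $\hat F_q$.

First round:

2) Broadcast $W_q=\{i:\ A_q(i)\in\hat F_q,\ \|A_q(i)\|^2\ge1-\delta\}$.

3) Form $W=W_1\cup\dots\cup W_Q$.

Second round:

4) Broadcast the family $\mathcal S_q=\{S\subseteq W:\ |S|=K,\ \operatorname{span}A_q(S)=\hat F_q\}$, encoded as in the proof of Theorem 1.

Output: $\mathcal S_1\cap\dots\cap\mathcal S_Q$.

---

## III. PERFORMANCE ANALYSIS OF DSM

### *A. Correctness of DSM*

***Proposition 1*** On every instance, all nodes output $\mathcal T$ with probability one.

***Proof:*** If $\operatorname{span}A_q(S)$ does not contain $F_q$, then the vectors $x$ with $A_q(T)x\in\operatorname{span}A_q(S)$ form a proper subspace of $\mathbb R^K$. There are finitely many sets $S$, and $x_q(T)$ has a density. Hence, almost surely, every column span that contains $y_q$ contains $F_q$. Some $\dim F_q$ columns span $F_q$, so the minimality in Step 1 gives $\hat F_q=F_q$.

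Let $i\in S\in\mathcal T$. Then $A_q(i)\in F_q$ for all $q$. Applying (2) to the $i$-th coordinate vector gives $\|A_q(i)\|^2\ge1-\delta$ for some $q$, so $i\in W$. Thus every member of $\mathcal T$ is contained in $W$, and the output is $\mathcal T$. ■

### *B. Communication overhead of DSM*

Let $a_1,\dots,a_N$ be the columns of the matrix obtained by stacking $A_1/\sqrt Q,\dots,A_Q/\sqrt Q$. By (2), this matrix has the ordinary RIP. We first show that few of its columns can correlate strongly with one direction.

***Proposition 2*** Let $\|u\|\le1$ and $\tau\ge0$. If $n\ge s$ indices satisfy $\langle a_i,u\rangle^2\ge\tau$, then
$$\tau\le\frac{2\delta}s+\frac{1-\delta}n. \tag{6}$$

***Proof:*** Sign changes of columns preserve the RIP, so we may assume $\langle a_i,u\rangle\ge\sqrt\tau$ for these indices. Among them, let $o$ be the mean of $\langle a_i,a_j\rangle$ over $i\ne j$, and let $o+d$ be the mean of $\|a_i\|^2$. The average column has squared norm $o+d/n$, so $\tau\le o+d/n$.

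Averaging the lower RIP bound over the differences $a_i-a_j$ gives $d\ge1-\delta$. Averaging the upper bound over sums of $s$ distinct columns gives $d+so\le1+\delta$. Therefore
$$\tau\le\frac{1+\delta}s-d\Big(\frac1s-\frac1n\Big)\le\frac{2\delta}s+\frac{1-\delta}n.\qquad ■$$

***Proposition 3*** If $\dim\hat F_q\le K$, then $|W_q|\le\eta^{-1}QsK\,V(\psi_+)$.

***Proof:*** We may assume $\psi_+<1$. Identify $\hat F_q$ isometrically with a subspace of $\mathbb R^K$, and let $u$ be uniform on the unit sphere of $\mathbb R^K$. Say that $i\in W_q$ is *hit* if
$$\langle A_q(i),u\rangle^2\ge\psi_+\|A_q(i)\|^2.$$
Project $u$ onto $\hat F_q$ and place the projection in the $q$-th block of the stacked space, with zeros elsewhere. The resulting vector $u'$ has norm at most 1, and every hit index satisfies
$$\langle a_i,u'\rangle^2\ge\frac{(1-\delta)\psi_+}Q=\frac{2\delta}s+\frac{(1-\delta)\eta}{Qs}.$$
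By Proposition 2, at most $Qs/\eta$ indices are hit, whatever the value of $u$.

The density of $|u(1)|$ on $[0,1]$ is $(1-t^2)^{(K-3)/2}$ times a constant that is at least 1. Each index is therefore hit with probability at least
$$\int_{\sqrt{\psi_+}}^1t(1-t^2)^{(K-3)/2}\,dt=\frac{(1-\psi_+)^{(K-1)/2}}{K-1}\ge\frac1{K\,V(\psi_+)}.$$
Taking the expectation of the number of hit indices proves the claim. ■

***Theorem 1*** For every $M$ and every $\eta\in(0,1]$, DSM gives
$$C\le c_1\,\eta^{-1}Q^3s^4\,\min\{N,V(\psi_+)\}\,\log N. \tag{7}$$

***Proof:*** A node sends a failure flag if $\dim\hat F_q>K$ or if its list exceeds the bound of Proposition 3. On an instance this has probability zero. Otherwise
$$|W|\le w:=\min\{N,\ \eta^{-1}Q^2sK\,V(\psi_+)\},$$
and the first round costs $O(Qw\log N)$ bits.

In the second round, node $q$ sends $k=\dim\hat F_q$ and one bit for each $i\in W$ stating whether $A_q(i)\in\hat F_q$. If $k=0$, this determines $\mathcal S_q$. Otherwise, the node writes the columns lying in $\hat F_q$ in a basis of $\hat F_q$ and replaces the others by zero, obtaining a $k\times|W|$ matrix. The family $\mathcal S_q$ is then determined by which $k\times k$ minors of this matrix vanish.

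By the theorem of Rónyai, Babai and Ganapathy [18], a list of polynomials in $\nu$ variables whose degrees sum to $D$ has at most $\binom{D+\nu}{\nu}\le(D+1)^\nu$ zero patterns. Here $\nu\le Kw$ and $D\le KN^K$. The set of possible patterns depends only on $k$ and $|W|$, so the node can name its pattern with $O(K^2w\log N)$ bits. Summing over the nodes and using $K\le s$ gives (7). ■

## IV. A LOWER BOUND FOR ALL DECENTRALIZED ALGORITHMS

We now show that additional rounds and randomization cannot avoid the factor $V$.

***Theorem 2*** Let $\eta\in(0,1]$ and $M\ge c_2\,\eta^{-2}Q^2s\ln N$. Then
$$C+Q+\log N\ \ge\ \frac{c_3\,\eta^5}{Q^2s^5}\,\min\{N,V(\psi_-)\}. \tag{8}$$
The bound holds even for protocols that need only succeed when the nonzero coefficients are independent standard Gaussians and $\mathcal T=\{T\}$.

The proof has three steps. We pack many orthonormal bases into $\mathbb R^K$, prove that an auxiliary problem on integer vectors is hard, and embed that problem in dictionaries satisfying (2). Orthonormal bases are useful because they all map Gaussian coefficients to the same distribution. A node can then generate its measurements without knowing which basis is the true one.

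### *A. Packing orthonormal bases*

For orthogonal $K\times K$ matrices $U_1,\dots,U_n$, put $U=[U_1\ \cdots\ U_n]$ and
$$\Gamma=\max\{\|Uv\|^2:\ \|v\|=1,\ v\text{ is }s\text{-sparse}\}.$$
The columns of $U$ have unit norm, so $\Gamma\le s$.

***Proposition 4*** If $1\le n\le\eta^3V(\psi)/(4s^4)$, the matrices can be chosen so that $\Gamma\le s\psi+\eta/2$.

***Proof:*** The hypothesis forces $\psi>0$. If $\psi\ge1-\eta/(2s)$, any choice works. Assume therefore that $1-\psi>\eta/(2s)$, which gives
$$n(1-\psi)^{K/2-2}\le\eta/s^2. \tag{9}$$

Choose the $U_j$ independently from Haar measure. Fix a unit vector $u$ and a set $S$ of $\min\{s,nK\}$ columns, and let $Z=\|U(S)^{\mathsf T}u\|^2$. The vectors $U_j^{\mathsf T}u$ are independent and uniform on the sphere. A uniform unit vector $\xi\in\mathbb R^K$ satisfies
$$\mathbb E\prod_i\xi(i)^{2k_i}=\frac{\prod_i(1/2)_{k_i}}{(K/2)_{\sum_i k_i}}\le\prod_i\frac{(1/2)_{k_i}}{(K/2)_{k_i}}=\prod_i\mathbb E\,\xi(i)^{2k_i},$$
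where $(a)_k$ is the rising factorial. Expanding exponentials in power series, we obtain
$$\mathbb Ee^{\beta Z}\le\big(\mathbb Ee^{\beta\xi(1)^2}\big)^s\qquad\text{for }\beta\ge0.$$

The variable $\xi(1)^2$ is at most $\xi(1)^2+\xi(2)^2$, which has density $(K/2-1)(1-t)^{K/2-2}$ on $[0,1]$. Take $\beta=(K/2-2)/(1-\psi)$. Then $e^{\beta t}(1-t)^{K/2-2}$ is maximized at $t=\psi$, and so
$$\mathbb Ee^{\beta\xi(1)^2}\le\tfrac K2\,e^{\beta\psi}(1-\psi)^{K/2-2}.$$
Markov's inequality yields
$$\Pr(Z\ge s\psi)\le\Big[\tfrac K2(1-\psi)^{K/2-2}\Big]^s. \tag{10}$$

The sphere has an $\eta/(4s)$-net with at most $(12s/\eta)^K\le(12s/\eta)^{s/2}$ points. Since $K\le s/2$, there are at most $(3n/2)^s$ sets $S$. By (9) and (10), the probability that $Z\ge s\psi$ for some $S$ and some net point is at most
$$\Big[\sqrt{\frac{12s}\eta}\cdot\frac32\cdot\frac s4\cdot\frac\eta{s^2}\Big]^s\le\big(1.3\sqrt{\eta/s}\,\big)^s<1.$$

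Fix an outcome outside this event. Each matrix $H=U(S)U(S)^{\mathsf T}$ has norm at most $s$. Moving a unit vector $u$ to its nearest net point therefore changes $u^{\mathsf T}Hu$ by at most $2s\cdot\eta/(4s)=\eta/2$. Hence $\|H\|\le s\psi+\eta/2$ for every $S$. ■

### *B. An auxiliary communication problem*

Let node $q$ hold integers $z_{q1},\dots,z_{qn}\in\{0,\dots,m\}$. Call position $j$ *balanced* if $\sum_qz_{qj}\in\{m-1,m\}$, and *full* if $z_{qj}=m$ for all $q$. For $m=1$, detecting a full position is multiparty set disjointness. We need larger $m$ to control the RIP constant precisely.

***Proposition 5*** Suppose that a protocol, whose decision is determined by its transcript, has the following properties:

1) it never accepts when all positions are balanced;

2) it accepts with probability at least $2/3$ when one position is full and the others are balanced.

Then its cost $C'$ is at least $n/(36m^2Q^2)$.

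***Proof:*** Let $h$ be Hellinger distance, with $h^2(P,P')=1-\int\sqrt{PP'}$, and let $\mathrm{TV}$ be total variation distance. We use two standard facts [16]. First, $\mathrm{TV}\le\sqrt2\,h$. Second, if a fair bit selects $P$ or $P'$, its mutual information in bits with the resulting sample is at least $h^2(P,P')$.

*1) Choice of a position.* Let $e_1,\dots,e_Q$ be the coordinate vectors of $\mathbb Z^Q$. For each $q\ge2$, join $me_1$ to $me_q$ by a path of $2m$ edges that alternately subtract $e_1$ and add $e_q$. All vertices of these paths are balanced. List the $\ell=2m(Q-1)$ edges with multiplicity.

Independently for each position $j$, draw a uniform edge $D_j$ from the list and a uniform endpoint $X_j$ of that edge. Give the $q$-th entry of $X_j$ to node $q$. Let $\Pi$ be the transcript and $R$ the shared randomness. The $X_j$ are independent given $(D,R)$, so
$$C'\ge I(X;\Pi\mid D,R)\ge\sum_jI(X_j;\Pi\mid D,R).$$
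Fix a position $j$ whose term is at most $C'/n$.

For $z\in\{0,\dots,m\}^Q$, let $P_z$ be the law of $(\Pi,D_{-j},R)$ when position $j$ holds $z$ and the other positions are drawn as above. Here $D_{-j}$ denotes all edges except $D_j$. The chosen term equals $I(X_j;\Pi,D_{-j},R\mid D_j)$, so it is at least the average of $h^2(P_z,P_{z'})$ over the edges $\{z,z'\}$. The triangle and Cauchy–Schwarz inequalities give
$$\sum_{q=2}^Qh(P_{me_1},P_{me_q})\le\sum_{\{z,z'\}}h(P_z,P_{z'})\le\ell\sqrt{C'/n}. \tag{11}$$

*2) Passage to the full vector.* Given $D_{-j}$, each of the other positions has only one random entry. The nodes' inputs are thus conditionally independent. Each transmitted bit depends on the input of a single node, so the densities factor with respect to a common measure:
$$P_z=\prod_{q=1}^Qf_{q,z_q},\qquad f_{q,z_q}\ge0.$$

Write $P=P_{me_1}$. The factorization and the inequality $f_{1,m}+f_{1,0}\ge2\sqrt{f_{1,m}f_{1,0}}$ imply
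$$\sqrt{P\,P_{me_1+me_q}}+\sqrt{P_0\,P_{me_q}}\ge2\sqrt{P\,P_{me_q}}.$$
The second term on the left integrates to at most 1. Hence $h^2(P,P_{me_1+me_q})\le2h^2(P,P_{me_q})$, and
$$\mathrm{TV}(P,P_{me_1+me_q})\le2h(P,P_{me_q}). \tag{12}$$

Where $P>0$, put $\rho_q=f_{q,m}/f_{q,0}$ for $q\ge2$. Then $P_{me_1+me_q}/P=\rho_q$ and $P_{(m,\dots,m)}/P=\prod_{q\ge2}\rho_q$. Consequently
$$\mathrm{TV}(P,P_{(m,\dots,m)})=\mathbb E_P\Big(1-\prod_{q\ge2}\rho_q\Big)_+\le\sum_{q\ge2}\mathbb E_P(1-\rho_q)_+=\sum_{q\ge2}\mathrm{TV}(P,P_{me_1+me_q}).$$
The left side is at least $2/3$ by properties 1) and 2). By (11) and (12), the right side is at most $4mQ\sqrt{C'/n}$. This proves the claim. ■

### *C. Proof of Theorem 2*

We will reduce the number of rows with the following standard fact (compare [19]). Let $B$ have $N$ columns, let $0<\omega\le1$, and let $M\ge81\omega^{-2}s\ln N$. Then some matrix $\Phi$ with $M$ rows satisfies
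$$(1-\omega)\|Bv\|^2\le\|\Phi Bv\|^2\le(1+\omega)\|Bv\|^2\quad\text{for all }s\text{-sparse }v. \tag{13}$$
To see this, give $\Phi$ independent $\mathcal N(0,1/M)$ entries. On a fixed subspace of dimension at most $s$, its singular values lie within $(\sqrt s+t)/\sqrt M$ of 1, except with probability at most $2e^{-t^2/2}$ [20]. Take $t=2\sqrt{s\ln N}$ and apply a union bound over at most $N^s$ subspaces.

*1) Construction.* Set
$$n=\Big\lfloor\frac{\eta^3\min\{N,V(\psi_-)\}}{4s^4}\Big\rfloor,\quad m=\Big\lceil\frac{40\sqrt s}\eta\Big\rceil,\quad\omega=\frac\eta{40(Q-1)},\quad\kappa=\frac{1+\delta}{1-\delta}\le3.$$
If $n=0$, then (8) is trivial, so assume $n\ge1$. Note that $nK\le N$ and $s/Q^*=\kappa-1$. Proposition 4 with $\psi=\psi_-$ supplies matrices $U_1,\dots,U_n$, known to all nodes, such that
$$\frac\Gamma{Q-1}\le\kappa-1-20\omega. \tag{14}$$

Split $v\in\mathbb R^N$ into blocks $v_1,\dots,v_n\in\mathbb R^K$ and a remainder $v_0$. From its integers, node $q$ computes
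$$\theta_{qj}=\frac{Qz_{qj}/m-1}{Q-1}\le1,$$
with equality exactly when $z_{qj}=m$. It defines the matrix $B_q$ by
$$B_qv=\Big(\sum_{j=1}^n\theta_{qj}U_jv_j;\ \ \sqrt{1-\theta_{q1}}\,v_1;\ \dots;\ \sqrt{1-\theta_{qn}}\,v_n;\ \ v_0\Big). \tag{15}$$
It chooses $\Phi_q$ satisfying (13) for $B_q$, which is possible when $c_2$ is large enough. Finally, it draws a private vector $\xi_q\sim\mathcal N(0,I_K)$ and sets
$$A_q=\gamma\Phi_qB_q,\qquad y_q=\gamma\Phi_q(\xi_q;0),\qquad\gamma^2=\frac{1-\delta}{1-3\omega}. \tag{16}$$
None of this requires communication.

In the next two steps, suppose that position $j^*$ is full and all others are balanced. Let $T$ be block $j^*$.

*2) The network RIP.* Let $\bar\theta_j=Q^{-1}\sum_q\theta_{qj}$. We have $\theta_{qj^*}=1$ for all $q$. For $j\ne j^*$,
$$-\frac1{m(Q-1)}\le\bar\theta_j\le0,\qquad\frac1Q\sum_q(\theta_{qj}-\bar\theta_j)^2\le\frac1{Q-1}. \tag{17}$$
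The first assertion follows directly from balance. For the second, put $p_q=z_{qj}/m$. The mean square equals
$$\frac{Q}{(Q-1)^2}\Big(\sum_qp_q^2-\frac1Q\Big(\sum_qp_q\Big)^2\Big),$$
and $\sum_qp_q^2\le(\sum_qp_q)^2\le1$.

Let $v$ be an $s$-sparse unit vector, and put
$$\zeta=\sum_{j\ne j^*}\bar\theta_jU_jv_j,\qquad\Delta=\frac1Q\sum_q\Big\|\sum_j(\theta_{qj}-\bar\theta_j)U_jv_j\Big\|^2.$$
Splitting the first component of (15) into its mean over $q$ and the deviation from that mean gives
$$\frac1Q\sum_q\|B_qv\|^2=1+2\langle U_{j^*}v_{j^*},\zeta\rangle+\|\zeta\|^2+\Delta+\sum_{j\ne j^*}|\bar\theta_j|\,\|v_j\|^2. \tag{18}$$

Rescaling the blocks of $v$ preserves $s$-sparsity. The definition of $\Gamma$ and (17) therefore give
$$0\le\Delta\le\frac{\Gamma}{Q-1},\qquad\|\zeta\|\le\frac{\sqrt s}{m(Q-1)}\le\omega.$$
The last sum in (18) is also at most $\omega$. By (14), the value of (18) lies in $[1-2\omega,\ \kappa-16\omega]$.

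After the matrices $\Phi_q$ are applied, the average lies in
$$[1-3\omega,\ \kappa-13\omega]\subseteq[1-3\omega,\ \kappa(1-3\omega)],$$
where we used $\kappa\le3$. Multiplying by $\gamma^2$ proves (2).

*3) The signals and the support.* Since $B_q(T)=(U_{j^*};0)$, we have $y_q=A_qx_q$ with $x_q(T)=U_{j^*}^{\mathsf T}\xi_q$. These coefficients are independent standard Gaussians.

Suppose that $i\notin T$ and $A_q(i)\in F_q$. Then $A_qv=0$ for some $v$ supported on $T\cup\{i\}$ with $v(i)=1$. By (13), $B_qv=0$. By (15), $i$ must belong to a block $j$ with $z_{qj}=m$. This cannot hold for every $q$, because only $j^*$ is full. Hence $\mathcal T=\{T\}$.

*4) The reduction.* Run a recovery protocol of cost $C$ on (16). If node 1 outputs a single set that is a block $j$, it broadcasts $j$; otherwise it announces rejection. This takes at most $\log N$ bits. Each node then reports whether $z_{qj}=m$, and the network accepts if all do.

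The resulting protocol never accepts when all positions are balanced. By steps 2) and 3), it accepts with probability at least $2/3$ when one position is full and the others are balanced. Proposition 5 gives
$$C+Q+\log N\ge\frac n{36m^2Q^2}.$$
Substituting $n\ge\eta^3\min\{N,V(\psi_-)\}/(8s^4)$ and $m\le41\sqrt s/\eta$ proves (8). ■

### *D. Necessity of the second round*

In a *one-round* protocol, each node broadcasts a single message that does not depend on the other messages.

***Proposition 6*** If $Q\ge3$ and $M\ge729\,\delta^{-2}s\ln N$, every one-round protocol meeting the requirement of Definition 2 costs $\Omega(N)$ bits.

***Proof:*** Let $n=\lfloor(N-K+1)/2\rfloor\ge N/4$. Group the first $2n$ coordinates into consecutive pairs. Let $v_0$ consist of the remaining coordinates, and fix a set $T_0$ of $K-1$ of them. For $b\in\{0,1\}^n$, define
$$B_1v=\sqrt Q\,\Big(\Big(\frac{v(2t-1)+v(2t)}{\sqrt2}\Big)_{t\le n};\ v_0\Big),\qquad B_2v=\sqrt Q\,\Big(\frac{v(2t-1)-v(2t)}{\sqrt2}\Big)_{t\le n},$$
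$$B_3v=\sqrt{\frac{\delta Q}{3s}}\ \sum_{t\le n}v(2t-b_t),\qquad B_q=0\quad(q>3).$$
For an $s$-sparse unit vector $v$, the average of $\|B_qv\|^2$ lies in $[1,1+\delta/3]$. Applying (13) with $\omega=\delta/3$ gives dictionaries satisfying (2), of which only the third depends on $b$.

Fix $t\le n$ and take $T=T_0\cup\{2t-b_t\}$ with standard Gaussian coefficients. The span at node 1 forces every member of $\mathcal T$ to consist of $T_0$ and one index from pair $t$. The span at node 3 determines that index, so $\mathcal T=\{T\}$.

The law of node 3's input depends only on $b$. By the symmetry of the Gaussian distribution, the law of all other inputs depends only on $t$. Thus a party who knows $t$ can simulate the other nodes and recover $b_t$ from node 3's message with probability at least $2/3$. This is the one-way index problem, which requires $\Omega(n)$ bits [21]. ■

## V. COMPARISON OF THE BOUNDS

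### *A. When the RIP is shared by the whole network*

***Corollary 1*** Assume that $M$ satisfies the hypothesis of Theorem 2 for the value of $\eta$ used below.

1) If $Q\le Q^*/2$, then $1+C$ equals $\min\{N,(1-Q/Q^*)^{-K/2}\}$ up to factors polynomial in $Q$, $s$ and $\log N$.

2) Fix $\delta$ and $a>0$, and let $s=3K$. Suppose that $N\to\infty$ with $K=N^{o(1)}$, $K/\ln N\to\infty$ and $Q/\ln N\to a$. Then
$$C=N^{\min\{1,\ a\delta/(3(1-\delta))\}+o(1)}. \tag{19}$$

3) Fix $K,Q,s,\delta$ and let $N\to\infty$. Then $C=O(\log N)$ if $Q<Q^*$, and $C=\Omega(N)$ if $Q>Q^*+1$.

***Proof:*** For 1) and 2), take $\eta=1$. Since $Q^*\ge s/2\ge K$, both $\psi_+$ and $\psi_-$ are within $3/(2K)$ of $Q/Q^*$.

If $Q\le Q^*/2$, both are at most $5/8$. In that range the derivative of $\ln V$ is at most $4K/3$. Hence $V(\psi_\pm)$ is within a factor $e^2$ of $V(Q/Q^*)$, and 1) follows from Theorems 1 and 2.

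In 2), we have $Q/Q^*\to0$, so
$$\ln V(Q/Q^*)=(1+o(1))\,\frac{\delta Q}{3(1-\delta)}.$$
All the polynomial factors are $N^{o(1)}$, which gives (19).

For 3), choose a fixed $\eta$ small enough that $\psi_+<1$ in the first case and $\psi_-\ge1$ in the second. ■

For the parameters of [1], namely $s=3K$ and $\delta=0.206$, we have $Q^*\approx5.78K$ and $\delta/(3(1-\delta))\approx0.0865$. In the regime of (19), every exponent between 0 and 1 occurs, and the overhead reaches $N^{1+o(1)}$ at about $11.6\ln N$ nodes. Table 1 collects the results.

Table 1 Communication overhead for noise-free independent signals. Lower bounds assume $M$ as in Theorem 2.

| Hypothesis | Overhead |
|---|---|
| RIP at every node, DCSP | $O(K^2)$ indices per link, as reported in [1] |
| RIP at every node, exhaustive search | none |
| Network RIP, $Q\le Q^*/2$ | $\min\{N,(1-Q/Q^*)^{-K/2}\}$ bits, up to polynomial factors in $Q,s,\log N$ |
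| Network RIP, fixed $K,Q,s,\delta$ with $Q<Q^*$ | $O(\log N)$ bits |
| Network RIP, fixed $K,Q,s,\delta$ with $Q>Q^*+1$ | $\Omega(N)$ and $O(N\log N)$ bits |

### *B. When the RIP is shared by every neighborhood*

The experiments of [1] place the nodes on a ring, with neighborhoods of $g$ consecutive nodes. Requiring (2) within each neighborhood lies between the per-node hypothesis and the network RIP.

***Corollary 2*** Let $g\ge2$ divide $Q$, and restrict attention to instances in which (2) holds for the average over every $g$ consecutive nodes of the ring. Then (7) holds with $g$ in place of $Q$ in $\psi_+$. Theorem 2 holds with $g$ in place of $Q$ throughout.

***Proof:*** For the upper bound, only the nodes of one neighborhood speak in the first round, and all nodes speak in the second. The nomination argument of Proposition 1 and the bound of Proposition 3 apply to that neighborhood.

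For the lower bound, use the construction of Section IV-C with $g$ parties. Party $p$ simulates all nodes congruent to $p$ modulo $g$, giving them the same dictionary and independent vectors $\xi_q$. Every neighborhood contains each of the $g$ dictionaries once, so the hypothesis holds. The reduction is unchanged. ■

Proposition 1 of [1] requires neighborhoods of at least $9.21K^2$ nodes. For its parameters this exceeds $Q^*+1$. If its RIP hypothesis is imposed on those neighborhoods instead of on single nodes, then for fixed $K$, $g$ and $Q$ every algorithm needs $\Omega(N)$ bits on some instance with $M=O(\log N)$. A budget of $O(K^2)$ indices per link supplies only $O(\log N)$ bits, so no change to the fusion rule can preserve that budget.

## VI. CONCLUSION

For noise-free independent signals, we determined the worst-case communication needed to recover a joint sparsity pattern under the network RIP, up to polynomial factors when $Q\le Q^*/2$ and $M$ is sufficiently large. The answer is governed by the number of large columns that one node can hold in a $K$-dimensional subspace without violating the averaged RIP. Two rounds attain it, whereas one round can cost $\Omega(N)$ bits with only three nodes.

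The lower bound also applies under independent additive noise of known distribution, because the nodes in the reduction can add that noise themselves. The upper bound uses exact arithmetic and exhaustive search, and we do not claim that it is efficient or robust to noise. The polynomial factors have not been optimized, and Corollary 1 leaves the interval $Q^*\le Q\le Q^*+1$ undecided.
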